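# Tree-width and the integrality ratio of the Sherali–Adams operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Ozbay proved that, for a packing problem with a 0/1 matrix and integral right-hand side, the level-$k$ Sherali–Adams formulation implies every valid inequality of tree-width at most $k$. They asked whether the bound can be improved by one unit. We strengthen their theorem and answer the question. For set packing problems and all $w\ge w_0(k)$, every valid inequality of tree-width $w$ holds to within the factor $(w+1)/(k+2)$, and this factor is optimal. For all 0/1 matrices with integral right-hand side, level $k$ implies every valid inequality of path-width at most $k+1$, as well as some inequalities of arbitrarily large tree-width. However, for each $k\ge1$ some inequality of tree-width $k+1$ is not implied, and for $k\ge2$ this already happens in vertex packing.

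## 1 Introduction

Let $A$ be a nonnegative matrix with column set $V$, let $b\ge0$, and consider the packing set $P_A^b=\{x\in\{0,1\}^V: Ax\le b\}$. Two columns are adjacent in the *clique graph* $G_A$ if some row is positive in both. We write $G_A[\alpha]$ for the subgraph induced by the support of a vector $\alpha$, and $A(R)$, $b(R)$ for the restrictions to a set $R$ of rows. The first definition follows [BO04].

**Definition 1.1** *A* graph of *the valid inequality $\alpha^Tx\le\beta$ is any $G_{A(R)}[\alpha]$ such that the inequality is valid for $P_{A(R)}^{b(R)}$. The* tree-width *(*path-width*) of the inequality is the least tree-width (path-width) of its graphs.*

Bienstock and Ozbay [BO04, Theorem 1.2] showed that level $k$ of the Sherali–Adams operator implies all valid inequalities of tree-width at most $k-1$. When $A$ is 0/1 and $b$ is integral they reached tree-width $k$, and they closed by suggesting that one more unit might be gained. We will use the following weaker requirement on a decomposition.

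**Definition 1.2** *A tree-decomposition of $G_{A(R)}[\alpha]$ is* $k$-hinged *if every bag $B$ has a subset $U$, with $|B\setminus U|\le k$, such that one of the following holds:*

*(H1) $|U|\le1$;*

*(H2) $|U|=2$, and no other bag contains $U$;*

*(H3) $U$ lies in the support of a row $i\in R$ with $b_i=1$.*

*A valid inequality is $k$-hinged if one of its graphs has such a decomposition.*

Inequalities of tree-width at most $k$ are $k$-hinged. So are those of path-width at most $k+1$, and some of arbitrarily large tree-width. We prove the following.

**Theorem 1.3** *Let $k\ge1$, and let $\hat x$ satisfy the level-$k$ Sherali–Adams constraints for $P_A^b$. Let $\alpha^Tx\le\beta$ be a valid inequality of tree-width at most $w$ and path-width at most $p$.*

*(1) We have $\alpha^T\hat x\le\max\{1,\frac{w+1}{k}\}\,\beta$.*

*(2) Suppose $A$ is 0/1 and $b$ is integral. If the inequality is $k$-hinged, then $\alpha^T\hat x\le\beta$. In any case,*
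$$\alpha^T\hat x\le\max\Big\{1,\frac{w+1}{k+1}\Big\}\beta\qquad\text{and}\qquad \alpha^T\hat x\le\max\Big\{1,\frac{p+1}{k+2}\Big\}\beta .$$

*(3) Suppose $A$ is 0/1 and $b$ is the all-ones vector. There is a number $w_0(k)$, depending only on $k$, such that for $w\ge w_0(k)$,*
$$\alpha^T\hat x\le\frac{w+1}{k+2}\,\beta .$$

The theorem of [BO04] consists of the cases in which the tree-width factors in (1) and (2) equal 1. Most of our work goes into part (3). Its factor is the one that the proposed extra unit would have given, by the averaging argument of Section 2. That route is closed: we show in Section 3 that the extra unit is unavailable at $w=k+1$.

Section 3 also shows that the factors in (1) and (3), and the path-width factor in (2), are optimal. It further lowers by one the level that [BO04] requires for antiweb-wheel inequalities.

### 1.1 Preliminaries

#### 1.1.1 Tree-width

A *tree-decomposition* [RS86] of a graph assigns a set of vertices, called a *bag*, to each node of a tree. Each edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. Tree-width is the least possible width, and path-width is the least width when the tree is a path. Every clique lies in some bag.

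A graph is *$d$-degenerate*, for real $d$, if its vertices can be ordered so that each has at most $d$ earlier neighbors. We write $STAB(G)$ for the convex hull of the incidence vectors of the stable sets of $G$.

#### 1.1.2 The Sherali–Adams procedure

The level-$k$ formulation $SA^k$ [SA90] has a variable $y[Y,N]\ge0$ for all disjoint $Y,N\subseteq V$ with $|Y\cup N|\le k+1$. It requires $y[\emptyset,\emptyset]=1$ and, whenever $|Y\cup N|\le k$,
$$y[Y\cup j,N]+y[Y,N\cup j]=y[Y,N]\qquad (j\notin Y\cup N),\tag{1}$$
$$\sum_{j\notin N}a_{ij}\,y[Y\cup j,N]\le b_i\,y[Y,N]\qquad\text{for each row } i.\tag{2}$$
A vector $\hat x$ satisfies the level-$k$ constraints if $\hat x_j=y[j,\emptyset]$ for some such $y$. The levels are numbered as in [BO04].

Exact formulations based on tree-width also appear in [WJ04] and [BM18]. Conditions weaker than small tree-width are known for binary pairwise models [RPW17] and for valued constraint satisfaction [CRZ22]. Condition (H3) is in the spirit of the "tree-width modulo scopes" of [CRZ22], and (H2) borrows the idea behind Colin de Verdière's variant of tree-width [C98]. For the edge relaxation of $STAB(G)$, the ratio $(w+1)/2$ follows from Hochbaum's coloring argument [H83]. Bansal, Gupta and Guruganesh [BGG15] bound Sherali–Adams ratios in terms of the maximum degree, up to $\log\log$ factors.

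#### 1.1.3 Strategy for the proof of Theorem 1.3

For parts (1) and (2) we glue distributions along the tree, as in [BO04] and [WJ04], and then average over color classes in the standard way.

For part (3) we reduce to a fractional coloring problem with local demands, in the sense of [KP24]. A graph of tree-width $n-1$ has a random stable set containing each vertex with probability $1/n$, and a clique $K_n$ leaves no room for more. We show that, for large $n$, all vertices lying in no $K_m$ can have their probability raised to $m/n$, with no loss at any other vertex.

In a bag far from a clique, we make room by letting nonadjacent vertices share colors, as in Bradshaw's work on partial $t$-trees [B23]. In a bag close to a clique, the extra colors must almost all be shared with vertices of that near-clique. Bags between these extremes are handled by averaging over several scales.

## 2 Proof of Theorem 1.3

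We adopt two conventions.

**A.1.** We choose $R$ to give the decomposition in question, and delete the other rows and the columns outside the support of $\alpha$. Since $A\ge0$, the remaining variables $y$ still satisfy (1) and (2), and the inequality stays valid. From now on $V$ is the remaining column set and $G$ is its clique graph.

**A.2.** A subset of $V$ is *feasible* if its incidence vector satisfies all rows, and $\mathcal P$ is the convex hull of these vectors. To prove $\alpha^T\hat x\le\theta\beta$ it is enough to show $\hat x/\theta\in\mathcal P$.

**Lemma 2.1** *Suppose each bag $B$ of a tree-decomposition of $G$ has a random feasible subset $I_B$. Suppose that $\Pr[D\subseteq I_B]=\Pr[D\subseteq I_{B'}]$ for adjacent bags $B,B'$ and all $D\subseteq B\cap B'$. Then there is a random feasible set $I$ such that each $I\cap B$ is distributed as $I_B$.*

*Proof.* By inclusion–exclusion, $I_B$ and $I_{B'}$ induce the same distribution on $B\cap B'$. Root the tree and sample the bags from the root down, each conditioned on its intersection with its parent. The support of each row lies in a bag, so the resulting set is feasible. ■

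**Lemma 2.2** *Let $U\subseteq B\subseteq V$ with $|B\setminus U|\le k$. Suppose that $U=\emptyset$, or else that $A$ is 0/1, $b$ is integral, and $U$ satisfies $|U|\le2$ or (H3). Then there is a random feasible $I_B\subseteq B$ with $\Pr[D\subseteq I_B]=y[D,\emptyset]$ for all $D\subseteq B$ such that $|D\cap U|\le1$.*

*Proof.* Put $S=B\setminus U$ and choose $Y\subseteq S$ with probability $y[Y,S\setminus Y]$. For $j\in U$ let $z_j=y[Y\cup j,S\setminus Y]/y[Y,S\setminus Y]$. By (2), $Y$ is feasible and $z$ belongs to the polytope
$$\Big\{z\in[0,1]^U:\ \sum_{j\in U}a_{ij}z_j\le b_i-\sum_{j\in Y}a_{ij}\ \text{ for all } i\Big\}.$$
This polytope is integral. If $|U|\le2$, its matrix is totally unimodular. Under (H3) it is a face of the simplex $\{z\ge0:\sum z_j\le1\}$, because each right-hand side is 0 or at least 1.

Add to $Y$ a random integral point of the polytope with mean $z$. The stated probabilities follow from (1). ■

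**Lemma 2.3** *We have $\hat x\in\mathcal P$ if $G$ has tree-width at most $k-1$. When $A$ is 0/1 and $b$ is integral, it suffices that $G$ have a $k$-hinged decomposition. This holds, in particular, if $G$ has tree-width at most $k$ or path-width at most $k+1$.*

*Proof.* Apply Lemma 2.2 to every bag, with $U=\emptyset$ for the first claim. Let $B,B'$ be adjacent bags and $D\subseteq B\cap B'$. If $D$ is infeasible, neither $I_B$ nor $I_{B'}$ can contain it. If $D$ is feasible, each of (H1)–(H3) gives $|D\cap U|\le1$, and likewise for $B'$. Both probabilities then equal $y[D,\emptyset]$. So Lemma 2.1 yields a random feasible set with mean $\hat x$.

Bags of size at most $k+1$ satisfy (H1). In a path-decomposition we may assume that no bag is contained in a neighboring one. A bag of size $k+2$ then has a vertex that is in no earlier bag and a vertex that is in no later bag. Any pair containing these vertices satisfies (H2). ■

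*Proof of parts (1) and (2).* The assertion on hinged inequalities is Lemma 2.3. Take a decomposition whose bags have size at most $n$. Working down from a root, color $V$ with $n$ colors so that no bag repeats a color.

Choose $j\le n$ colors uniformly at random, and set to zero the coordinates of $\hat x$ of all other colors. By Lemma 2.3, applied to the chosen columns, the resulting vector lies in $\mathcal P$ in each of these cases:

- $j\le k$;
- $j\le k+1$, with $A$ a 0/1 matrix and $b$ integral;
- $j\le k+2$, with such $A$ and $b$, if the tree is a path.

The mean of this vector is $(j/n)\hat x$. Taking the largest allowed $j$ gives the three factors. ■

Part (3) rests on the following statement about graphs.

**Proposition 2.4** *For every $m\ge3$ and all sufficiently large $n$ the following holds. Let $G$ have tree-width at most $n-1$, and let $H$ be a set of vertices, none of which lies in a $K_m$. Then the vector equal to $m/n$ on $H$ and to $1/n$ elsewhere belongs to $STAB(G)$.*

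We first deduce part (3) from it. Put $m=k+2$ and $n=w+1$. Here $\mathcal P=STAB(G)$. Lemma 2.3, applied to any $m$ columns, shows that $\hat x$ sums to at most 1 on every $K_m$. For $0<t<1/m$ let
$$V_t=\{v:\hat x_v>t\},\qquad H_t=\{v:\hat x_v>1-(m-1)t\}\subseteq V_t .$$
No vertex of $H_t$ lies in a $K_m$ of $G[V_t]$. Let $z^t$ equal $m$ on $H_t$, 1 on $V_t\setminus H_t$, and 0 elsewhere. Proposition 2.4 gives $z^t/n\in STAB(G)$. Moreover,
$$\int_0^{1/m}z^t_v\,dt=\min\{\hat x_v,1/m\}+\max\{\hat x_v-1/m,\,0\}=\hat x_v .$$
Thus $(m/n)\hat x$ is the average of the vectors $z^t/n$, which proves (3).

The rest of the section proves Proposition 2.4. We begin with an auxiliary lemma on degenerate graphs. Its case $r=3$ is due to Martinsson [M25], in a much stronger quantitative form; see [BFSSZ26] for lower bounds when $r$ is larger. The proof combines Martinsson's vertex-by-vertex weight process with Johansson's device of concentrating weight on a stable subset of a neighborhood [J96], described in [BGG15].

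**Lemma 2.5** *For $r\ge2$ and $C\ge1$ there is $d_0(r,C)\ge C$ with the following property. If $d\ge d_0(r,C)$, then every $K_r$-free $d$-degenerate graph has a random stable set containing each vertex with probability exactly $C/d$.*

*Proof.* Probability at least $C/d$ is enough, since vertices can afterwards be deleted at random. We use induction on $r$, the case $r=2$ being trivial.

Let $h=\lceil8C\rceil$ and $q_h=1/2$. For $i=h-1,\dots,1$ choose $q_i>0$ so small that
$$h/q_i\ge d_0(r-1,\,2h^2/q_{i+1}).$$
For large $d$, the number $q_0=2C/d$ satisfies this condition too. All $q_i$ are at most $1/2$.

We process the vertices in the degeneracy order. Each unprocessed vertex $v$ has a *stage* $t_v$ and a weight $q(v)\in\{0,q_{t_v}\}$. Initially $t_v=0$ and $q(v)=q_0$. Define
$$\phi(v)=t_v+2\sum\{q(u): u\text{ is an unprocessed earlier neighbor of }v\}.$$
Before each step we *kill* all unprocessed vertices with $\phi(v)\ge h$, by setting their weights to 0. The next vertex $u$ is then processed as follows.

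- With probability $q(u)$, we put $u$ in the stable set and give its later neighbors weight 0.
- With probability $q(u)$, we choose $i\in\{0,\dots,h-1\}$ uniformly. The later neighbors of $u$ of weight $q_i$ induce a $K_{r-1}$-free graph, which is $(h/q_i)$-degenerate by the killing rule. By induction, we draw a stable set of this graph containing each vertex with probability $2hq_i/q_{i+1}$. Its members move to stage $i+1$ with weight $q_{i+1}$. All other later neighbors of $u$ get weight 0.
- Otherwise nothing changes.

The second outcome doubles the expected weight of each later neighbor. So a step preserves the expected weight of every vertex after $u$.

If $v,v'$ are adjacent and come after $u$, the step does not increase $q(v)q(v')$ in expectation. Indeed, if both are neighbors of $u$, the first two outcomes make the product 0. Otherwise one factor is unchanged.

Fix $v$, and follow $\Phi=q(v)\phi(v)$ until $v$ is processed. When an earlier neighbor $u$ is processed, the term $2q(u)q(v)$ leaves $\Phi$, and $q(v)t_v$ grows by exactly this amount in expectation. Other steps leave $q(v)t_v$ unchanged. Hence no step increases $\Phi$ in expectation. Killing never increases $\Phi$, and killing $v$ lowers it by at least $h\,q(v)$.

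Initially $\Phi\le2dq_0^2=4Cq_0$. The expected weight that $v$ loses by being killed is therefore at most $4Cq_0/h\le q_0/2$. So $v$ is chosen with probability at least $q_0/2=C/d$. ■

Now fix $m$, $G$ and $H$ as in Proposition 2.4, and a rooted tree-decomposition with bags of size at most $n$. Let $L=V(G)\setminus H$. All constants below are independent of $G$ and $n$, and $n$ is assumed large compared with them.

**An ordering.** The *top bag* of $v$ is the bag containing $v$ that is nearest the root. Order the vertices by the depth of their top bags, breaking ties arbitrarily. Let $X(v)$ consist of $v$ and the earlier vertices of its top bag. The subtree property gives:
$$\text{if } u\text{ precedes }v\text{ and some bag contains both, then }u\in X(v).\tag{3}$$

**Weightings.** A *weighting* gives, at each bag $B$, nonnegative weights to the nonempty stable subsets of $B$. For each nonempty $D$, the total weight of the sets containing $D$ must be the same at all bags containing $D$. For $D=\{v\}$ this total is the *load* of $v$. The total weight at $B$ is the *mass* of $B$. A sum of weightings is a weighting.

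Suppose all masses are at most $\theta$. Divide the weights by $\theta$ and give the remaining probability to $\emptyset$. Lemma 2.1 then produces a random stable set with these distributions on the bags. So we need a weighting with load $m$ on $H$, load 1 on $L$, and all masses at most $n$.

A *pair weighting* is specified by loads $f_u$ and by numbers $\gamma_{uv}\ge0$ on nonadjacent pairs, subject to $\sum_{v\in B}\gamma_{uv}\le f_u$ whenever $u\in B$. It gives weight $\gamma_{uv}$ to $\{u,v\}$, and the rest of each load to the singleton. The mass of $B$ is $\sum_{u\in B}f_u-\sum_{\{u,v\}\subseteq B}\gamma_{uv}$.

**Slack.** Let $\nu(S)$ be the number of nonadjacent pairs in $S$. By Turán's theorem,
$$\nu(S)\ge|S|^2/(4m)\quad\text{if $S$ contains no $K_m$ and } |S|\ge2m.\tag{4}$$
For a bag $B$ write $B_L=B\cap L$ and
$$s(B)=n-|B_L|+\nu(B_L)/n .$$
Note that $|B\cap H|\le s(B)$. Call $B$ *$\delta$-tight* if $s(B)\le\delta n$, and put $\rho(\delta)=2\sqrt{m\delta}$. For fixed $\delta>0$ and large $n$, (4) implies:
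$$\text{if $B$ is $\delta$-tight, each vertex of $H$ has at most $\rho(\delta)n$ neighbors in }B_L.\tag{5}$$

Choose $\delta_0>0$ with $\delta_0+\rho(\delta_0)\le1/(4m)$. Set $\sigma=\delta_0/(4m)$ and $\tau=\lfloor\sigma n/4\rfloor\ge\sigma n/5$. Split $H$ into
$$H_1=\{u\in H:|X(u)\cap H|\le\sigma n\},\qquad H_2=H\setminus H_1 .$$
By (3), each bag contains at most $\sigma n$ vertices of $H_1$. The next lemma deals with $H_2$ at a single scale.

**Lemma 2.6** *For every $0<\varepsilon<1$ there is $\delta>0$ such that, for large $n$, some random stable set $I\subseteq H_2\cup L$ satisfies:*

*(a) $\Pr[u\in I]=1/(\varepsilon n)$ for $u\in H_2$, and $\Pr[v\in I]\le1/\tau$ for $v\in L$;*

*(b) $\Pr[I\cap B_L=\emptyset\mid u\in I]\le\varepsilon$ for every $u\in H_2$ and every $\delta$-tight bag $B$.*

*Proof.* Put $c=1/(16m)$ and $C=1/(c\varepsilon)$.

*Step 1: a stable subset of $H_2$.* Fix $d$ with $2d\ge d_0(m,4C)$. Sample the vertices of $H_2$ independently with probability $d/n$, and discard those with more than $2d$ sampled earlier neighbors. By (3) and Markov's inequality, a sampled vertex survives with probability at least $1/2$.

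The survivors induce a $K_m$-free $2d$-degenerate graph. Lemma 2.5 gives a stable subset containing each survivor with probability $2C/d$. After further random deletions we obtain a stable set $J\subseteq H_2$ with
$$\Pr[u\in J]=C/n,\qquad \Pr[u'\in J\mid u\in J]\le M/n\quad(u'\ne u),\tag{6}$$
where $M=d^2/C$. The second bound holds because both vertices must have been sampled.

*Step 2: a stable subset of $L$.* Let $\xi=c\varepsilon/(2M)$. Call $v\in L$ *clean* if it has at most $\xi n$ earlier neighbors in $H_2$. Scan the clean vertices in order, and put $v$ in a set $Z$ unless $X(v)$ already contains $\tau$ members of $Z$. By (3), each bag has at most $\tau$ members of $Z$.

The pair weighting on $Z$ with loads 1 and $\gamma_{uv}=1/\tau$ has masses at most $\tau$. It yields a stable set $I_0\subseteq Z$, which we take independent of $J$. We have $\Pr[v\in I_0]=1/\tau$ for $v\in Z$, and
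$$\Pr[I_0\cap S=\emptyset]=1-|S|/\tau+\nu(S)/\tau^2\tag{7}$$
for every $S\subseteq Z$ contained in a bag.

For $u\in H_2$, let $\pi_u$ be the probability that $I_0$ contains no earlier neighbor of $u$. Apply (7) to the set $S$ of earlier neighbors of $u$ in $Z$. If $|S|\le\tau/2$, then $\pi_u\ge1/2$. Otherwise (4) gives $\pi_u\ge1/(16m)$. In both cases $\pi_u\ge c$.

*Step 3: the set $I$.* A vertex of $I_0$ joins $I$ if it has no earlier neighbor in $J$. A vertex $u\in J$ with no earlier neighbor in $I_0$ joins $I$ with probability $c/\pi_u$, using an independent coin. Then $I$ is stable and $\Pr[u\in I]=cC/n$. This proves (a).

*Step 4: tight bags contain almost $\tau$ members of $Z$.* Let $B$ be $\delta$-tight, where $\delta\le\sigma/2$, and write $\rho=\rho(\delta)$. Let $D$ consist of the last $2\tau$ vertices of $B_L$, and let $v_0$ be the first vertex of $D$. Then $|B_L\setminus D|\ge(1-\sigma)n$.

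Suppose $u\in H_2$ is an earlier neighbor of some $v\in D$. The set $X(v)$ lies in a bag and contains $u$, $v_0$ and $B_L\setminus D$. If $u$ came after $v_0$, then (3) would give $B_L\setminus D\subseteq X(u)$. This would force $|X(u)\cap H|\le\sigma n$, contrary to $u\in H_2$. Hence $u$ precedes $v_0$, and $u\in X(v_0)$.

There are therefore at most $n$ such vertices $u$. By (5), at most $\rho n/\xi$ vertices of $D$ are not clean. We claim that
$$|B\cap Z|\ge\tau-(\delta+\rho/\xi)\,n.\tag{8}$$
This is clear if all clean vertices of $D$ are in $Z$. Otherwise let $v$ be the last clean vertex of $D\setminus Z$, and let $E$ be the set of vertices of $B_L$ after $v$.

The set $X(v)$ contains $\tau$ members of $Z$. It also contains $B_L\setminus E$, and at most $\delta n+|E|$ other vertices. So $B_L\setminus E$ has at least $\tau-\delta n-|E|$ members of $Z$. The set $E$ has at least $|E|-\rho n/\xi$. Adding these proves (8).

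*Step 5: proof of (b).* Suppose $u\in I\cap H_2$ and $I\cap B_L=\emptyset$. Then $u\in J$, and one of three events occurs. We bound the probability of each, given $u\in J$.

- $I_0$ misses $B$. By (7) and (8), this has probability at most $(\delta+\rho/\xi)n/\tau+\delta n^2/\tau^2$.
- $I_0\cap B$ contains a neighbor of $u$. By (5), this has probability at most $\rho n/\tau$.
- Some vertex of $I_0\cap B$ has an earlier neighbor in $J\setminus\{u\}$. By (6) and cleanness, this has probability at most $\tau\cdot\frac1\tau\cdot\xi n\cdot\frac Mn=c\varepsilon/2$.

We have $n/\tau\le5/\sigma$, and $\xi$ does not depend on $\delta$. So for small enough $\delta$ the first two bounds sum to at most $c\varepsilon/2$. Then
$$\Pr[u\in I,\ I\cap B_L=\emptyset]\le c\varepsilon\Pr[u\in J]=\varepsilon\Pr[u\in I].\qquad■$$

*Proof of Proposition 2.4.* Put $\varepsilon_1=\sigma^2/(5m)\le1/(8m)$. For $\ell=1,\dots,8m$, let $\delta_\ell$ and $I_\ell$ be given by Lemma 2.6 for $\varepsilon_\ell$, and put
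$$\varepsilon_{\ell+1}=\min\{\varepsilon_\ell,\ \delta_\ell/(8m)\}.$$
Let $\mu_\ell$ be the weighting that gives $Y\subseteq B$ the weight $(\varepsilon_\ell n/8)\Pr[I_\ell\cap B=Y]$. Each $\mu_\ell$ puts load $1/8$ on every vertex of $H_2$, for a total of $m$. The total load on a vertex of $L$ is at most $m\varepsilon_1n/\tau\le\sigma$.

We supply the missing loads by a pair weighting $\mu_0$. Thus $f_u=m$ on $H_1$, $f_u=0$ on $H_2$, and $1-\sigma\le f_v\le1$ on $L$. For nonadjacent pairs we set
$$\gamma_{vv'}=\frac1{2n}\quad(v,v'\in L),\qquad \gamma_{uv}=\frac mn\quad(u\in H_1,\ v\in L),$$
and all other $\gamma$ are 0. This is admissible: within a bag, the sum at $u\in H_1$ is at most $m$, and the sum at $v\in L$ is at most $1/2+\sigma m\le1-\sigma$.

The weighting $\mu_0+\dots+\mu_{8m}$ has the required loads. Fix a bag $B$ and write $s=s(B)$. Let $e_\ell$ be the total $\mu_\ell$-weight of the subsets of $B$ that miss $L$. For $\ell\ge1$, the mass of $B$ under $\mu_\ell$ is at most $e_\ell$ plus the total $\mu_\ell$-load of $B_L$. Under $\mu_0$, it equals $e_0+\sum_{v\in B_L}f_v-\nu(B_L)/(2n)$. So the total mass of $B$ is at most
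$$|B_L|-\frac{\nu(B_L)}{2n}+\sum_{\ell=0}^{8m}e_\ell\ \le\ n-\frac s2+\sum_{\ell=0}^{8m}e_\ell .\tag{9}$$

Writing $N(u)$ for the neighborhood of $u$, we have
$$e_0=\sum_{u\in B\cap H_1}\frac mn\big(n-|B_L|+|N(u)\cap B_L|\big).$$
If $B$ is $\delta_0$-tight, there are at most $s$ terms, each at most $m(\delta_0+\rho(\delta_0))\le1/4$. Otherwise $e_0\le m\sigma n=\delta_0n/4\le s/4$. In both cases $e_0\le s/4$.

For $\ell\ge1$ we always have $e_\ell\le s/8$ and $e_\ell\le\varepsilon_\ell n/8$. If $B$ is $\delta_\ell$-tight, Lemma 2.6(b) also gives $e_\ell\le\varepsilon_\ell s/8$. Let $h\ge1$ be the first index for which $B$ is not $\delta_h$-tight, with $h=\infty$ if there is none. Then:

- for $\ell<h$, we have $e_\ell\le\varepsilon_1s/8\le s/(64m)$;
- for $\ell=h$, we have $e_\ell\le s/8$;
- for $\ell>h$, we have $e_\ell\le\delta_hn/(64m)\le s/(64m)$.

Hence $\sum_{\ell\ge1}e_\ell\le s/4$. By (9), the mass of $B$ is at most $n$. This proves the proposition, and with it Theorem 1.3. ■

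## 3 Applications

In this section vertex packing problems are given by their edge formulation.

For $t\ge2$ and $n\ge2t-1$, a *$t$-antiweb* has vertices $1,\dots,n$, two of them adjacent when their cyclic distance is less than $t$. Joining an $s$-clique completely to it gives a *$t$-antiweb-$s$-wheel* [CdV02]. The inequalities carried by subdivisions of these graphs are obtained in [BO04] at level $2t+s-2$.

**Corollary 3.1** *Let $F$ be a subgraph of $G$ that is a subdivision of a $t$-antiweb-$s$-wheel. Level $k=2t+s-3$ for $G$ implies every inequality valid for $STAB(F)$.*

*Proof.* Let $Z$ consist of the $s$-clique and the vertices $1,\dots,t-1$. For $i=t,\dots,n-t+1$ in turn, take the bags $Z\cup\{i+1,\dots,i+t-2\}\cup e$, where $e$ runs through the edges of the path that replaces $\{i,i+t-1\}$, starting at $i$. Arrange all these bags in a path.

The ends $u,v$ of any other original edge share one of these bags. Attach to that bag the sequence of bags $\{v\}\cup e$, with $e$ running along the subdivided edge from $u$ to $v$. Every bag satisfies (H3) with $U=e$, so Lemma 2.3 applies. ■

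With long rows the gain over [BO04] is unbounded. Let $Q$ be any nonempty set of columns and put $x_0=\sum_{j\in Q}x_j$. Impose $x_i+x_{i+1}\le1$ for $i$ modulo 5. The inequality $x_0+\dots+x_4\le2$ needs all five rows, so its tree-width is at least $|Q|$. The bags $Q\cup\{1,4\}$, $\{1,2,4\}$, $\{2,3,4\}$ show that it is 1-hinged.

We turn to the sharpness of Theorem 1.3. Given real numbers $\lambda_S$ ($S\subseteq V$) with sum 1, define
$$y[Y,N]=\sum\{\lambda_S: Y\subseteq S,\ S\cap N=\emptyset\}.$$
Then (1) holds automatically. Constraint (2) says that the $\lambda$-weighted sum of the slacks of row $i$, over the same sets $S$, is nonnegative.

Suppose the problem is vertex packing and $\lambda$ is supported on stable sets. Then (2) for an edge $uv$ is either trivial or reads $y[Y,N\cup\{u,v\}]\ge0$. So it suffices to check:

(∗) $y[Y,N]\ge0$ whenever $Y\cup N$ has at most $k+1$ vertices, or has $k+2$ vertices and contains an edge.

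**Proposition 3.2** *The factors in Theorem 1.3(1) and (3), and the path-width factor in (2), cannot be lowered when they exceed 1.*

*Proof.* For (2) and (3) we use the familiar example $K_n$ with $n\ge k+2$. Give weight $1/(k+2)$ to each singleton and the remaining weight to $\emptyset$. Then (∗) holds. The inequality $\sum x_v\le1$ has tree-width and path-width $n-1$, and its left side equals $n/(k+2)$.

For (1), take $n\ge k+1$ columns, with a row $\sum_{j\in S}x_j\le k+1-\varepsilon$ for every $(k+1)$-set $S$. Let $\lambda$ include each column independently with probability $1-\varepsilon$. Conditioning on at most $k$ columns leaves a free column in every row, so (2) holds. The valid inequality $\sum x_j\le k$ has tree-width at most $n-1$, and its left side equals $(1-\varepsilon)n$. ■

**Corollary 3.3** *For $w\ge w_0(k)$, the worst integrality ratio of $SA^k$ for maximum weight stable set, over all graphs of tree-width at most $w$, is exactly $(w+1)/(k+2)$.* ■

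The proof of the upper bound used only the clique inequalities on $k+2$ vertices. The corollary therefore also holds for $k$ rounds of the Lovász–Schrijver operator $N$, which imply these inequalities [LS91] and are no stronger than $SA^k$ [L03].

Finally, we answer the question of [BO04].

**Proposition 3.4** *For every $k\ge1$ there is a packing set, with $A$ a 0/1 matrix and $b$ integral, having a valid inequality of tree-width $k+1$ that $SA^k$ does not imply. For $k\ge2$ it can be a vertex packing set, and the inequality can have all coefficients equal to 1.*

*Proof.* By Theorem 1.3(2), it is enough to find a violated inequality of tree-width at most $k+1$.

*The case $k\ge2$.* Let $m=k+2$. Take pairwise nonadjacent vertices $v_1,\dots,v_m$. For each $i<j$ add a triangle $a_{ij}b_{ij}c_{ij}$, join $a_{ij}$ to $v_i$, and join $b_{ij}$ and $c_{ij}$ to $v_j$. The bags
$$\{v_1,\dots,v_m\},\qquad\{v_i,v_j,a_{ij}\},\qquad\{v_j,a_{ij},b_{ij},c_{ij}\}$$
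form a decomposition of width $k+1$.

A stable set containing $t$ of the $v_i$ misses at least $\binom t2$ triangles. Since $t-\binom t2\le1$, its size is at most $\beta=\binom m2+1$.

Let $S_0$ be the stable set of all $a_{ij}$, which has size $\beta-1$. For any $i$, we obtain a stable set of size $\beta$ from $S_0$ by adding $v_i$ and replacing each $a_{ij}$, $j>i$, by $b_{ij}$ or $c_{ij}$.

Let $W=Y\cup N$ be a set as in (∗). We claim that some stable set of size $\beta$ agrees with $S_0$ on $W$. The change just described can be made outside $W$, unless $W$ contains $v_i$, or some $a_{ij}$, or some pair $\{b_{ij},c_{ij}\}$. The vertices listed here are disjoint for different $i$. So if all $m$ indices are obstructed, then $W$ consists of exactly one vertex for each $i$, of the form $v_i$ or $a_{ij}$. Such a set has $k+2$ vertices and is stable, which (∗) excludes. This proves the claim.

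Let $M\ge2$ be the number of stable sets of size $\beta$. Give each of them weight $1/(M-1)$, and give $S_0$ weight $-1/(M-1)$. By the claim, (∗) holds. But $\sum_v\hat x_v=\beta+1/(M-1)>\beta$.

*The case $k=1$.* Take variables $u_i,v_i,z_i$, for $i$ modulo 3, and rows
$$u_i+z_i\le1,\qquad v_i+z_i\le1,\qquad u_i+v_i+u_{i+1}\le2 .$$
The clique graph has tree-width 2. The inequality $\sum_i(2u_i+v_i+2z_i)\le7$ is valid: an index contributes more than 2 only if $u_i=v_i=1$, and this happens for at most one index.

Give weight $-1/5$ to $S_0=\{z_1,z_2,z_3\}$, and weight $2/5$ to each $S_i=(S_0\setminus\{z_i\})\cup\{u_i,v_i\}$. On any two columns some $S_i$ with $i\ge1$ agrees with $S_0$, so $y\ge0$.

Rows of the first two kinds have slack 0 at all four sets. The third row with index $i$ has slack 2 at $S_0$, slack 0 at $S_i$, and slacks 1 and 2 at the other two sets. On any one column, at least one of these last two sets agrees with $S_0$. Hence (2) holds. The left side of the inequality equals $36/5>7$. ■

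For vertex packing the restriction to $k\ge2$ is necessary. Graphs of tree-width 2 are $t$-perfect [BU79], and level 1 implies the odd-cycle inequalities [LS91]. Thus, in vertex packing, the proposed improvement holds for $k=1$ and fails for every $k\ge2$.

Two questions remain open. Our proof gives an enormous $w_0(k)$, and we do not know whether $w_0(k)=k+2$ suffices. We also do not know whether Theorem 1.3(3) extends to all integral right-hand sides.
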